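# Critically Sampled DFT Computation for Signals with Random Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of the Discrete Fourier Transform (DFT) from the smallest possible number of samples. The signal length $N$ is a power of 2, and the frequency support $J$ is a known random set of expected size $k$. With high probability, exactly $|J|$ samples suffice, at the cost of dense DFTs of total length at most $|J|$ and $O(k(\log\log k)^2)$ further operations. This first algorithm has no stability guarantee. Our main result is that, for $k\le\sqrt N$, stability does not require oversampling either. With high probability there are $|J|$ samples whose Fourier submatrix has condition number at most $k^8$ and, after a precomputation depending on $J$, can be inverted in $k\log^{O(1)}k$ operations with a loss of $O(\log k)$ bits.

## I. Introduction

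Let $N$ be a power of 2 and $\zeta=e^{2\pi i/N}$. A signal on $\mathbb Z_N$ with frequency support $J$ has the form
$$f(t)=\sum_{j\in J}c_j\zeta^{jt},$$
and its DFT coefficients on $J$ are $Nc_j$. Sampling on $I\subseteq\mathbb Z_N$ gives
$$f_I=F(I,J)\,c,\qquad F(I,J)=(\zeta^{tj})_{t\in I,\,j\in J}.\tag{1}$$
At least $|J|$ samples are needed, and we call the sampling *critical* if $|I|=|J|$.

> (Critically sampled DFT) Given $J$, can we choose $I$ with $|I|=|J|$ so that (1) can be solved both stably and in near-linear time?

Either requirement alone is easy to meet. Write $k$ for the size of the support. Consecutive samples give a Vandermonde system, solvable in $O(k\log^2k)$ operations [3], but such systems can be exponentially ill-conditioned [4], [5]. Choosing rows of maximal volume [6] gives a polynomially conditioned system, but applying its stored inverse takes $k^2$ operations. For spectral sets $J$, both requirements can be met at once [2]. We ask what happens for a typical $J$.

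For random supports, Pochimireddy, Siripuram and Osgood [1] proposed *shift and progressive sampling*. Their algorithm climbs the congruence tree of $J$ and collects equations at every node. It solves a node as soon as its *skewness*, the number of unknowns minus the number of equations, reaches zero. The systems stay small on average, but many of the equations are redundant.

We use the same tree with the opposite policy: no node is resolved before the root. A node with about $\lambda$ frequencies keeps a skewness slightly above $\sqrt\lambda$. This absorbs the random fluctuations in node sizes, so no equation is wasted. A dense matrix with that side has only slightly more than $\lambda$ entries, so each level has near-linear cost. The difficulty is that all nodes of a level share the same samples, and these must give a well-conditioned, almost square system at every node.

Sections II and III summarize the results and the earlier work. Section V gives a simple critically sampled algorithm. Section VI describes the stable algorithm, which is analyzed in Sections VII and VIII.

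## II. Problem setup and result summary

As in [1], $J\sim\mathbb Z_N^{\downarrow k}$ means that each element of $\mathbb Z_N$ belongs to $J$ independently with probability $k/N$. "With high probability" means with probability $1-o(1)$ as $k\to\infty$, uniformly in $N$. Implied constants are absolute, and $k$ is assumed large. Logarithms are to base 2.

We count complex arithmetic operations, with roots of unity given. Both algorithms return $c$ exactly in exact arithmetic. We measure stability by the condition number of $F(I,J)$ and by the floating-point error. For the latter, every operation and every stored constant has relative error at most $\varepsilon$, with no overflow or underflow.

The following hold with high probability for $J\sim\mathbb Z_N^{\downarrow k}$.

- **Any $k\le N$ (Theorem 1).** Critical sampling is possible with dense DFTs of total length at most $|J|$, plus $O(k(\log\log k)^2)$ operations. We make no stability claim here.
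- **$k\le\sqrt N$ (Theorem 2).** Critical sampling is possible with $k\log^{O(1)}k$ operations, condition number at most $k^8$, and relative error $k^{O(1)}\varepsilon$.

In Theorem 2, the sampling set and the stored matrices are prepared once for each support, and this preparation is not counted. The power of $\log k$ is large, so the result is asymptotic.

## III. Related work

The closest work is [1], from which we take congruence trees, merging matrices and progressive downsampling. For random supports, the algorithms of [1] and [2] use $O(k\log k)$ operations and oversample by a constant factor. The stability measure in [1] is the size of the systems solved, and condition numbers are studied there by simulation.

Universal sampling sets [7] make (1) invertible for every $J$ of the same size, but universality implies neither speed nor good conditioning. Kapralov [8] estimates the coefficients on an arbitrary support, approximately and robustly, from $O(k)$ samples in $k\log^{O(1)}N$ time. FFAST [9] handles unknown random supports with $O(k)$ samples when $N$ has suitable coprime factors. We know of no earlier method for random supports that is at once critically sampled, polynomially conditioned and near-linear.

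Several ideas below are borrowed.

- Lemma 1 is successive cancellation decoding of erasures [10] on the radix-2 graph. It is also close to the inverse truncated Fourier transform [11].
- The layering by node size in Theorem 1 is the discrete form of a construction of Kozma and Nitzan [12].
- Dense blocks of square-root size are familiar from nested dissection [13].
- Lemma 5 uses the standard leave-one-out and rank arguments of random matrix theory (see [14] for the latter).
- The use of Sidon sets to control fourth moments is classical [15].

## IV. Congruence trees

A *node* $v$ at level $l$ is a residue class modulo $2^l$. We write
$$J_v=J\cap v,\qquad \mu(v)=|J_v|,\qquad f_v(t)=\sum_{j\in J_v}c_j\zeta^{jt}.$$
Empty nodes are included. Let $\mu_l^\star$ and $\mu_l^-$ be the largest and smallest values of $\mu(v)$ at level $l$.

Let $H_l$ be the subgroup of $\mathbb Z_N$ of order $2^l$. Summing over the nodes at level $l$, we have
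$$f(t+h)=\sum_v\zeta^{vh}f_v(t)\qquad(h\in H_l).\tag{2}$$
Thus one $2^l$-point DFT converts the samples on $t+H_l$ into the values $f_v(t)$. By Parseval and Cauchy–Schwarz,
$$\sum_{h\in H_l}|f(t+h)|^2=2^l\sum_v|f_v(t)|^2\le 2^l\mu_l^\star\|c\|^2.\tag{3}$$

By (2), each full coset of $H_l$ gives one equation at every node. If $F(I,J)$ has independent rows, then $I$ contains at most $\mu_l^-$ such cosets. The excess unknowns at the heavier nodes must be found from partial cosets.

## V. Shift and sample at the critical rate

**Lemma 1.** Let $m=2^r$, $\omega=e^{2\pi i/m}$ and $E\subseteq\mathbb Z_m$. There is a set of $|E|$ times with the following property. For any $g(t)=\sum_{v\in\mathbb Z_m}\gamma_v\omega^{vt}$, the samples at these times and the values $\gamma_v$, $v\notin E$, give all $\gamma_v$ in $O(r2^r)$ operations.

*Proof.* The case $m=1$ is trivial. Otherwise let $E_1$ be the set of $v<m/2$ for which at least one of $v,v+m/2$ lies in $E$, and $E_2$ the set for which both do. Then $|E_1|+|E_2|=|E|$.

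The even samples of $g$ have coefficients $\gamma_v+\gamma_{v+m/2}$, known outside $E_1$. Find them recursively. Subtraction then resolves every pair with one unknown.

The odd samples have coefficients $\omega^v(\gamma_v-\gamma_{v+m/2})$, now known outside $E_2$. A second recursive call resolves the remaining pairs. The work outside the two calls is $O(m)$. ∎

**Theorem 1.** For every $J\subseteq\mathbb Z_N$ and every level $r$, the vector $c$ can be computed from exactly $|J|$ samples, using $\mu_r^-$ DFTs of length $2^r$ and
$$O\big((\mu_r^\star-\mu_r^-)\,r2^r+2^r\mu_r^\star\log^2(2+\mu_r^\star)\big)$$
further operations. If $J\sim\mathbb Z_N^{\downarrow k}$ with $k\le N$, then for a suitable $r$ the second cost is $O(k(\log\log k)^2)$ with high probability. The DFTs always have total length at most $|J|$.

*Proof.* We find all values $f_v(s)$ for $s=0,1,\dots,\mu_r^\star-1$ in turn. Once $f_v(0),\dots,f_v(\mu(v)-1)$ are known, a Vandermonde solve gives the coefficients on $J_v$. A Vandermonde product then gives the later values $f_v(s)$. This costs $O(\mu_r^\star\log^2(2+\mu_r^\star))$ per node.

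At shift $s$, the value $f_v(s)$ is therefore unknown only on $E_s=\{v:\mu(v)>s\}$. For $s<\mu_r^-$, sample all of $s+H_r$ and use (2). For the other shifts, apply Lemma 1 on $s+H_r$. These cosets are distinct because $\mu_r^\star\le N/2^r$. The number of samples is $\sum_s|E_s|=|J|$.

For random $J$, choose $r$ with $\log^4k\le k/2^r<2\log^4k$. By the Chernoff bound, with high probability every node size is within $O(\log^3k)$ of $k/2^r$. The two terms are then $O(k)$ and $O(k(\log\log k)^2)$. ∎

Any dense DFT algorithm can be used here. Radix-2 gives $O(k\log k)$ operations with the leading constant of the dense transform. The exact DFT announced in [16] would give $o(k\log k)$.

## VI. Proposed algorithm: critical progressive sampling

The algorithm has $q$ progressive stages and one closing stage. Stage $i$ reads the samples on a set $I_i$. It corrects the current estimate to fit them, without changing the fit to the earlier samples.

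**Algorithm 1.**

1. Set $c^{(0)}=0$.
2. For $i=1,\dots,q+1$, set $\;c^{(i)}=c^{(i-1)}+V_i\big(f_{I_i}-F(I_i,J)\,c^{(i-1)}\big)$.
3. Output $c^{(q+1)}$.

### A. Details

From now on $k\le\sqrt N$. Put $L=\lceil\log k\rceil$, let $a$ be the power of 2 in $[L^2,2L^2)$, and put $A=a^2$. Let $q\le L$ be the largest integer with $A^{q+11}\le k$. For $0\le i\le q$, define
$$2^{l_i}=A^{q-i},\qquad \lambda_i=k/2^{l_i},\qquad d_i=\sqrt{\lambda_0\lambda_i},\qquad s_i=\lfloor\lambda_i-d_i\rfloor .$$
At level $l_i$, the mean node size is $\lambda_i$, the target skewness is $d_i$, and each node will have received $s_i$ equations. Stage $i\ge1$ uses $\eta_i=s_i-As_{i-1}$ shifts. We have $s_0=0$ and
$$A^{11}\le\lambda_0<A^{12},\qquad 2^{l_i}d_i^2=\lambda_0k,\qquad |\eta_i-(A-a)d_{i-1}|\le A.\tag{4}$$

For $i\le q$, the sampling set is $I_i=T_i+H_{l_i}$, where $T_i$ is a set of $\eta_i$ shifts chosen in Section VII. The *children* of a node at level $l_i$ are its $A$ subclasses at level $l_{i-1}$.

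For $v$ at level $l_i$, let $K_v\subseteq\mathbb C^{J_v}$ consist of the coefficient vectors whose signals vanish on $I_1\cup\dots\cup I_i$. By (2), a vector lies in $K_v$ exactly when its part on each child $w$ lies in $K_w$ and its signal vanishes on $T_i$.

Let the columns of $Q_v$ be an orthonormal basis of $K_v$, with $Q_v=\mathrm{Id}$ at level $l_0$. The *merging matrix* of $v$ is
$$X_v=F(T_i,J_v)\bigoplus_{w\text{ child of }v}Q_w .$$
We take $Q_v=(\bigoplus_wQ_w)Z_v$, where the columns of $Z_v$ are an orthonormal basis of the null space of $X_v$. Only $Z_v$ and the pseudoinverse $X_v^+$ are stored.

The map $V_i$ acts on a vector indexed by $I_i$ in three steps:

1. Use (2) to split it into one vector indexed by $T_i$ for each node $v$.
2. Apply $X_v^+$ at each node.
3. Apply $\bigoplus_wQ_w$, by passing down the tree through the stored matrices $Z$.

The closing stage uses a set $I_{q+1}$ of $\dim K_{\rm root}$ samples, with
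$$V_{q+1}=Q_{\rm root}\big(F(I_{q+1},J)Q_{\rm root}\big)^{-1}.$$

**Lemma 2.** If the merging matrices of stages $1,\dots,i$ have full row rank, then $\dim K_v=\mu(v)-s_i$ at level $l_i$. If this holds for $i=q$ and $V_{q+1}$ exists, then $I=I_1\cup\dots\cup I_{q+1}$ has $|J|$ elements and Algorithm 1 applies $F(I,J)^{-1}$.

*Proof.* The first claim follows from $\dim K_v=\sum_w\dim K_w-\eta_i$.

Each $V_i$ is a right inverse of $F(I_i,J)$, and the signals in its range vanish on the earlier samples. Hence the output fits arbitrary data on all the rows. The number of rows is $\sum_i2^{l_i}\eta_i+(|J|-s_q)=|J|$. The matrix is therefore square and invertible, and its sample times are distinct. ∎

## VII. Analysis

We first construct random candidates for the shifts. Part 1 shows that most of the children of a node already control all but a few directions in its system. Part 2 shows that the remaining children control those directions. We then bound the propagation of errors and the complexity.

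### A. Regular supports and candidate shifts

**Lemma 3.** With probability at least $1-1/k$, the support has the following properties.

- (R1) Every node at level $l_i$ satisfies $|\mu(v)-\lambda_i|\le L\sqrt{\lambda_i}$, for $0\le i\le q$.
- (R2) Every class modulo $2^L$ contains at most $L$ elements of the support.
- (R3) Every nonzero $\delta\in\mathbb Z_N$ has at most $3L$ representations as a difference of two elements of the support.

*Proof.* By the Chernoff bound, (R1) fails with probability at most $4ke^{-L^2/3}$. A class modulo $2^L$ has mean size at most 1, so (R2) fails with probability at most $2^L/L!$.

A pair with difference $\delta$ meets at most two other such pairs. If (R3) fails, there are therefore $L$ disjoint pairs with a common difference. Since $k^2\le N$, this has probability at most $N(k^2/N)^L/L!\le k^2/L!$. ∎

Let $\mathcal R_i$ be the event that (R1)–(R3) hold and that, for each $1\le p\le i$,
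$$X_vX_v^*\succeq \frac{d_{p-1}}{A^8}\,\mathrm{Id}\qquad\text{for every }v\text{ at level }l_p.\tag{5}$$
We choose the sets $T_i$ inductively, independently of $J$, so that $\Pr(\mathcal R_i)\ge1-(i+1)/k$.

Suppose $T_1,\dots,T_{i-1}$ have been fixed. Write $l=l_{i-1}$, $d=d_{i-1}$ and $\eta=\eta_i$. Call a node $w$ at level $l$ *regular* if $J_w$ satisfies (R2) and (R3), and
$$|\dim K_w-d|\le d/A^2.$$
Regularity depends only on $J_w$. On $\mathcal R_{i-1}$, every node at level $l$ is regular, by (R1) and Lemma 2.

Let $n=\lceil A^3d\rceil$, and let $m$ be the power of 2 in $[16n^2,32n^2)$. Take a Sidon set $S\subseteq[0,m/2)$ of $n$ integers (Section IX). Define $r$ by $2^r=2^lm$. By (4),
$$2^L\le2^r\le A^{19}k\le N.$$
Put $B=A^{10}$ and $b=\lceil(\eta+d)/B\rceil$. Then
$$\eta+d\le Bb\le(A-a+2)d\le Ad.\tag{6}$$

The *candidates* come in $B$ batches of size $b$:
$$\tau_\beta+\frac N{2^r}\,\sigma_{\beta,\nu},\qquad 1\le\beta\le B,\quad 1\le\nu\le b.$$
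The $\tau_\beta$ are uniform on $\mathbb Z_N$, the $\sigma_{\beta,\nu}$ are uniform on $S$, and all are independent. Each batch lies in one coset of $H_r$, which is what will make evaluation fast.

For an orthogonal projection $P$ on $\mathbb C^{J'}$, define its *kernel function*
$$Y(s,t)=\sum_{j,j'\in J'}\zeta^{js}P_{jj'}\zeta^{-j't}.$$

**Lemma 4.** Let $J'$ lie in one node at level $l_i$ and satisfy (R2) and (R3). Let $P$ be a fixed projection of rank $\rho\le Ad$.

1. For a candidate $t$, $Y(t,t)$ has mean $\rho$ and variance at most $3L\rho$.
2. For candidates $s,t$ in different batches, $E|Y(s,t)|^4\le(1+3L)(\rho^2+3L\rho)$.
3. For two different members $s,t$ of one batch, $E|Y(s,t)|^2\le33AL\rho$.

*Proof.* For Hermitian $G$ and uniform $t$, the form $\sum_{j,j'}G_{jj'}\zeta^{(j-j')t}$ has mean $\operatorname{tr}G$. By (R3), its variance is
$$\sum_{\delta\ne0}\Big|\sum_{j-j'=\delta}G_{jj'}\Big|^2\le3L\|G\|_F^2.$$
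Taking $G=P$ gives 1).

For fixed $t$, the function $s\mapsto|Y(s,t)|^2$ is such a form, with $G\succeq0$ of rank at most one and trace $Y(t,t)$. Thus $E_s|Y(s,t)|^4\le(1+3L)Y(t,t)^2$, which gives 2).

For 3), the signal $Y(\cdot,t)$ has a coefficient vector of squared norm $Y(t,t)$. Its modulus is invariant under $H_{l_i}$, which has index $Am$ in $H_r$. By (3) and (R2),
$$\sum_{|\delta|<m/2}|Y(t+\delta N/2^r,t)|^2\le AmL\,Y(t,t).$$
Now $s=t+\delta N/2^r$, where $t$ is uniform and independent of $\delta$. Since $S$ is a Sidon set, $\delta$ takes each nonzero value with probability at most $1/n^2$. It is zero with probability $1/n$. Hence
$$E|Y(s,t)|^2\le32AL\rho+(\rho^2+3L\rho)/n\le33AL\rho.\qquad∎$$

### B. Correctness - part 1

For each node $v$ at level $l_i$, call its first $A-a/2$ children *main* and its last $a/2$ children *reserve*.

**Lemma 5.** Fix a support in $\mathcal R_{i-1}$ and a node $v$ at level $l_i$. Let $X$ be the merging matrix formed from all the candidates and only the main children. With probability at least $1-e^{-A^2/8}$ over the candidates, $XX^*$ has at most $d/A^3$ eigenvalues in $[0,d/A^5]$.

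*Proof.* By regularity, the number $D$ of columns of $X$ satisfies $(A-a/2-1)d\le D\le Ad$. By (6), $D-Bb\ge2d$. Put
$$x=d/A^5,\qquad \Lambda=\operatorname{tr}\,x(XX^*+x\,\mathrm{Id})^{-1}.$$
Each eigenvalue in $[0,x]$ contributes at least $1/2$ to $\Lambda$.

Let $X_\beta$ consist of the rows of batch $\beta$, and $X'$ of the other rows. Let $\Pi_\beta$ project onto the null space of $X'$. This projection is independent of batch $\beta$, and its rank $\rho$ lies in $[2d,Ad]$.

By the Schur complement formula, the diagonal block $\beta$ of $(XX^*+x\,\mathrm{Id})^{-1}$ is
$$\big(x\,\mathrm{Id}+xX_\beta(X'^*X'+x\,\mathrm{Id})^{-1}X_\beta^*\big)^{-1}\preceq\big(x\,\mathrm{Id}+X_\beta\Pi_\beta X_\beta^*\big)^{-1}.$$
The entries of $X_\beta\Pi_\beta X_\beta^*$ are values of the kernel function of a rank-$\rho$ projection. Conditionally on $X'$, Lemma 4 gives
$$E\|X_\beta\Pi_\beta X_\beta^*-\rho\,\mathrm{Id}\|_F^2\le33A^2Ldb^2.$$
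Each eigenvalue of $X_\beta\Pi_\beta X_\beta^*$ below $d$ contributes at least $d^2$ to this squared norm. The expected number of these eigenvalues is therefore at most $33A^2Lb^2/d$. Summing over the batches,
$$E\Lambda\le\frac{33A^2LBb^2}{d}+\frac{Bbx}{d}\le\frac{33Ld}{A^6}+\frac d{A^4}\le\frac{2d}{A^4}.$$

The quantity $\Lambda$ differs from $\operatorname{tr}x(X^*X+x\,\mathrm{Id})^{-1}$ by a constant. By interlacing, deleting a batch increases the latter trace by an amount in $[0,b]$. Replacing a batch thus changes $\Lambda$ by at most $b$. Since $Bb^2\le d^2/A^8$, McDiarmid's inequality gives
$$\Pr\big(\Lambda>E\Lambda+d/(4A^3)\big)\le e^{-A^2/8}.$$
Outside this event, $2\Lambda\le d/A^3$. ∎

### C. Correctness - part 2

We now use the randomness of $J$. For $w$ at level $l$, let $Y_w$ be the kernel function of the projection onto $K_w$ if $w$ is regular, and let $Y_w=0$ otherwise. These functions are independent for different $w$.

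Translating the support by $u$ multiplies signals by $\zeta^{ut}$ and preserves their zeros. It therefore preserves regularity, and
$$\big(Y_{w+u}(s,t)\big)_{s,t}\ \text{ has the same law as }\ \big(\zeta^{u(s-t)}Y_w(s,t)\big)_{s,t}.\tag{7}$$
In particular, neither $\Psi(s,t)=E_J|Y_w(s,t)|^2$ nor the law of $Y_w(s,s)$ depends on $w$.

We *accept* a candidate $s$ if all of the following hold.

- (a) $E_J(Y_w(s,s)-d)^2\le d^2/4$.
- (b) The sum of $\Psi(s,t)$ over the other members $t$ of its batch is at most $d^2$.
- (c) The sum of $\Psi(s,t)^2$ over the candidates $t$ in other batches is at most $A^3d^3$.
- (d) No other candidate uses the same element of $S$.

Acceptance depends on the law of $J$ and not on its realization.

**Lemma 6.** With probability $1-o(1)$ over the candidates, at least $\eta$ are accepted, and the accepted candidates satisfy
$$t_1+t_2-t_3-t_4\in H_l\quad\Longrightarrow\quad\{t_1,t_2\}=\{t_3,t_4\}.\tag{8}$$

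*Proof.* A node is irregular with probability at most $i/k$. By Lemma 4, the left side of (a) has mean at most
$$6Ld+d^2/A^4+id^2/k\le2d^2/A^4.$$
By Lemma 4 and Jensen's inequality, the sums in (b) and (c) have means at most $66ALbd$ and $4ALd^3$. Condition (d) fails with probability at most $Bb/n\le A^{-2}$.

By Markov's inequality, a given candidate is rejected with probability at most
$$\frac8{A^4}+\frac{66L}{A^8}+\frac{4L}{A^2}+\frac1{A^2}\le\frac{5L}{A^2}.$$
More than $d$ candidates are therefore rejected with probability at most $5L/A$. The first claim follows from (6).

A relation $\tau_\alpha+\tau_\beta-\tau_\gamma-\tau_\delta\in H_r$ that does not cancel formally has probability at most $2^{r+1}/N$. Since $B^42^{r+1}/N=o(1)$, we may assume that there is none.

Suppose the left side of (8) holds. As $H_l\subseteq H_r$, the $\tau$'s cancel. Then $m$ divides $\sigma_1+\sigma_2-\sigma_3-\sigma_4$, which lies in $(-m,m)$ and so vanishes. The Sidon property and (d) give (8). ∎

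Let $T_i$ consist of the first $\eta$ accepted candidates. We now regard each $Y_w$ as a positive semidefinite matrix indexed by $T_i$. On $\mathcal R_{i-1}$, we have $X_vX_v^*=\sum_wY_w$, summed over the children of $v$.

**Lemma 7.** Fix candidates satisfying the conclusion of Lemma 6, and a node $v$ at level $l_i$. Condition on the support in its main children. Suppose that $M=\sum_{w\text{ main}}Y_w$ has at most $d/A^3$ eigenvalues in $[0,d/A^5]$. Then
$$\sum_{w\text{ child of }v}Y_w\succeq\frac d{A^8}\,\mathrm{Id}$$
with probability at least $1-ke^{-a/2304}$.

*Proof.* Let $\Pi$ be the spectral projection of $M$ for $[0,d/A^5]$, and put $W=\Pi+A^{-2}\mathrm{Id}$. Then
$$\|W\|\le2,\qquad \sum_tW_{tt}^2\le2\operatorname{tr}\Pi+2\eta/A^4\le4d/A^3.$$

Let $Y=Y_w$ for a reserve child $w$. Apply (7) with $u\in2^l\mathbb Z_N$. It shows that $EY(s,t)=0$ unless $s-t\in H_l$, and that $E[Y(s,t)Y(t',s')]=0$ unless $s-t+t'-s'\in H_l$.

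By (8), $EY$ is diagonal, so (a) gives $EY\succeq(d/2)\mathrm{Id}$. Writing $\Delta$ for the diagonal part of $Y$, (8) also gives
$$E[YWY]=E[\Delta W\Delta]+\operatorname{diag}_s\Big(\sum_{t\ne s}\Psi(s,t)W_{tt}\Big).$$
By (a), the first term is at most $2E\Delta^2\preceq\frac92d^2\,\mathrm{Id}$. In the second term, the batch of $s$ contributes at most $2d^2$ by (b). The other batches contribute at most $2d^2$ by (c) and Cauchy–Schwarz. Thus
$$E[YWY]\preceq9d^2\,\mathrm{Id}.$$

We next truncate $Y$. Let $\Theta$ be the spectral projection of $Y^{1/2}WY^{1/2}$ for $[0,36d]$, and put $\widetilde Y=Y^{1/2}\Theta Y^{1/2}$. Then
$$0\preceq Y-\widetilde Y\preceq\frac{YWY}{36d},\qquad \|W^{1/2}\widetilde YW^{1/2}\|\le36d.$$
Consequently
$$E\widetilde Y\succeq\frac d4\,\mathrm{Id},\qquad \|\Pi\widetilde Y\Pi\|\le36d,\qquad \|\widetilde Y\|\le36A^2d.$$

Let $M'$ be the sum of the $a/2$ independent matrices $\widetilde Y$ of the reserve children. Then $\|M'\|\le18aA^2d$. The matrix Chernoff bound on the range of $\Pi$ gives
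$$\Pi M'\Pi\succeq\frac{ad}{16}\,\Pi,$$
except with probability $ke^{-a/2304}$.

Assume this inequality, and let $y$ be a unit vector. If $\|y-\Pi y\|\ge1/(100A)$, then $y^*My\ge d/(10^4A^7)$. Otherwise
$$\|M'^{1/2}y\|\ge\sqrt{ad}\,\Big(\frac{\|\Pi y\|}4-\frac{\sqrt{18}}{100}\Big)\ge\frac{\sqrt{ad}}5.$$
In both cases $y^*(M+M')y\ge d/A^8$. Finally, $M+M'\preceq\sum_wY_w$. ∎

### D. Stability

Put $G_i=\mathrm{Id}-V_iF(I_i,J)$, and define block rows
$$U_0=\mathrm{Id},\qquad U_i=\big[\,G_iU_{i-1}\ \ \ \mathrm{Id}\,\big].$$
If an error $e_p$ is added at each stage $p$ of Algorithm 1, then
$$c^{(i)}=U_i\,\big(0,\ V_1f_{I_1}+e_1,\ \dots,\ V_if_{I_i}+e_i\big).\tag{9}$$
Multiplying crude bounds on $\|G_i\|$ would lose a power of $k$ at each stage. We avoid this by using the independence of the new shifts from $U_{i-1}$.

**Lemma 8.** There are sets $T_1,\dots,T_q$, depending only on $N$ and $k$, such that with probability $1-O(L/A)$ the event $\mathcal R_q$ holds and
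$$\|V_i\|\le1,\qquad\|U_i\|_F\le k^{11/2}\qquad(1\le i\le q).$$

*Proof.* We complete the induction of Section VII-A. We claim that some choice of candidates has the following three properties.

1. The conclusion of Lemma 6 holds.
2. With probability at most $1/(2k)$ over $J$, the event $\mathcal R_{i-1}$ holds and the conclusion of Lemma 5 fails at some node.
3. With probability at most $2/A$ over $J$, the event $\mathcal R_{i-1}$ holds and
$$\sum_{t\text{ candidate}}\|F(t+H_{l_i},J)U_{i-1}\|_F^2>A^2d\,2^{l_i}\|U_{i-1}\|_F^2.\tag{10}$$

The first has probability $1-o(1)$. So does the second, by Lemma 5, a union bound over the nodes, and Markov's inequality.

For the third, fix $J$ in $\mathcal R_{i-1}$. Each candidate is uniform, so each summand in (10) has mean $2^{l_i}\|U_{i-1}\|_F^2$. By (6), inequality (10) has probability at most $1/A$. Averaging over $J$ and applying Markov's inequality again, the third property has probability at least $1/2$. This proves the claim, and we fix such candidates.

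Passing to a principal submatrix cannot increase the number of eigenvalues in $[0,d/A^5]$. Hence the conclusion of Lemma 5 persists when we keep only the rows in $T_i$. Lemma 7 now gives
$$\Pr(\mathcal R_{i-1}\setminus\mathcal R_i)\le\frac1{2k}+k^2e^{-a/2304}\le\frac1k,$$
which closes the induction.

On $\mathcal R_i$, equations (3) and (5) give $\|V_i\|^2\le A^8/(d\,2^{l_i})\le1$. If (10) fails, then
$$\|V_iF(I_i,J)U_{i-1}\|_F\le A^5\|U_{i-1}\|_F.$$
Since $U_{i-1}$ contains an identity block, it follows that $\|U_i\|_F\le(A^5+2)\|U_{i-1}\|_F$.

This holds at every stage, except with probability $(q+1)/k+2q/A$. Since $A^q\le k/A^{11}$ and $|J|\le2k$, we obtain
$$\|U_i\|_F\le(A^5+2)^q\sqrt{2k}\le k^{11/2}.\qquad∎$$

**Lemma 9.** On $\mathcal R_q$, put $\rho=\dim K_{\rm root}$. Then $\rho\le2\sqrt{\lambda_0k}$, and $I_{q+1}$ can be chosen within $L^3$ cosets of $H_L$ so that $\|V_{q+1}\|^2\le2L^3\rho$.

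*Proof.* The bound on $\rho$ follows from (R1) and Lemma 2.

For uniform $\tau$, the matrix $2^{-L}F(\tau+H_L,J)^*F(\tau+H_L,J)$ has mean $\mathrm{Id}$. By (3) and (R2), its norm is at most $L$. By the matrix Chernoff bound, some $L^3$ of these matrices have a sum that is at least $(L^3/2)\mathrm{Id}$.

Let $\mathcal P$ be the union of the corresponding cosets. Each point is counted at most $L^3$ times, so
$$F(\mathcal P,J)^*F(\mathcal P,J)\succeq2^{L-1}\mathrm{Id}.$$

Let $I_{q+1}$ index $\rho$ rows of $F(\mathcal P,J)Q_{\rm root}$ whose determinant has maximal modulus. By Cramer's rule, every row is a combination of these with coefficients of modulus at most 1. For every $y$, therefore,
$$2^{L-1}\|y\|^2\le\|F(\mathcal P,J)Q_{\rm root}\,y\|^2\le L^32^L\rho\,\|F(I_{q+1},J)Q_{\rm root}\,y\|^2.\qquad∎$$

### E. Complexity

On $\mathcal R_q$, each progressive stage has three costs.

1. **Evaluating the current estimate on $I_i$.** This set lies in $B$ cosets of $H_r$. By (2), each coset requires $O(k)$ operations and one FFT of length $2^r\le A^{19}k$. The cost is $O(A^{29}Lk)$.
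2. **Splitting the residual among the nodes.** This uses FFTs of total length $|I_i|\le|J|$ and costs $O(Lk)$.
3. **Dense products.** The stored matrices at level $l_p$ have sides at most $2Ad_{p-1}$. By (4), they have $O(2^{l_p}A^2d_{p-1}^2)=O(A\lambda_0k)$ entries in total. One pass down the tree costs $O(qA\lambda_0k)$.

The closing stage uses $L^3$ FFTs of length $2^L$, one dense product of cost $O(\lambda_0k)$, and one pass down the tree. The total is $O(A^{29}L^2k)=O(k\log^{118}k)$.

## VIII. Final result

**Theorem 2.** Let $N$ be a power of 2, $k\le\sqrt N$, and $J\sim\mathbb Z_N^{\downarrow k}$. With probability $1-O(\log^{-3}k)$, there is a set $I\subseteq\mathbb Z_N$ with $|I|=|J|$ such that:

1. $F(I,J)$ is invertible, with condition number at most $k^8$.
2. Given its precomputed constants, Algorithm 1 recovers $c$ from $f_I$ in $k\log^{O(1)}k$ operations, for every $c\in\mathbb C^J$.
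3. For an absolute constant $C$, its floating-point output $\hat c$ satisfies $\|\hat c-c\|\le k^C\varepsilon\|c\|$ whenever $\varepsilon\le k^{-C}$.
4. All but $\sqrt k\log^{O(1)}k$ of the sample times form a set that depends only on $N$ and $k$.

*Proof.* Choose the sets as in Lemmas 8 and 9. Lemma 2 gives $|I|=|J|$ and exact recovery. Section VII-E gives the operation count. Only $I_{q+1}$ depends on $J$, which proves 4).

By Lemma 9,
$$\|V_{q+1}\|\le k^{1/4+o(1)},\qquad\|F(I_{q+1},J)\|\le\sqrt{\rho|J|}\le k^{3/4+o(1)}.$$
Hence $\|G_{q+1}\|\le k^{1+o(1)}$. By (9) and Lemma 8,
$$\|F(I,J)^{-1}\|\le\|G_{q+1}\|\,\|U_q\|+\|V_{q+1}\|\le k^{13/2+o(1)}.$$
Since $\|F(I,J)\|\le|J|\le2k$, this proves 1). The same estimates give $\|U_i\|\le k^7$ for all $i\le q+1$.

For 3), a stage consists of a bounded number of layers of FFTs and matrix products, each of size and norm $k^{O(1)}$, and at most $q$ block-diagonal isometries. By the rounding bounds in Section IX, its local error satisfies
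$$\|e_i\|\le k^{O(1)}\varepsilon\big(\|f_I\|+\|\hat c^{(i-1)}\|\big).$$
Let $\xi$ be the largest distance between a computed iterate and the corresponding exact one. By (9), the exact iterates have norm at most $k^{O(1)}\|c\|$, and
$$\xi\le k^7\sum_i\|e_i\|\le k^{O(1)}\varepsilon(\|c\|+\xi).$$
For $C$ large enough and $\varepsilon\le k^{-C}$, the term in $\xi$ can be absorbed on the left. This gives 3). ∎

We have not optimized the exponents 8 and 118. The full strength of $k\le\sqrt N$ is used only for (R3). We do not know whether Theorem 2 holds for all $k\le N$, or with $O(k\log k)$ operations.

## IX. List of tools/existing results used

1. *(Chernoff bound.)* If $X$ is binomial with mean $\lambda$ and $0\le t\le\sqrt\lambda$, then $\Pr(|X-\lambda|>t\sqrt\lambda)\le2e^{-t^2/3}$.

2. *(McDiarmid's inequality [17].)* Suppose $\Lambda$ is a function of $B$ independent variables, and changing any one of them changes $\Lambda$ by at most $b$. Then $\Pr(\Lambda>E\Lambda+t)\le e^{-2t^2/(Bb^2)}$.

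3. *(Matrix Chernoff bound [18].)* Let $M$ be a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $R$, with $EM\succeq\gamma\,\mathrm{Id}$. Then $M\succeq(\gamma/2)\mathrm{Id}$ with probability at least $1-ne^{-\gamma/(8R)}$.

4. *(Sidon sets [19].)* For every $n$, there are $n$ integers in $[0,8n^2)$ among which $\sigma_1+\sigma_2=\sigma_3+\sigma_4$ implies $\{\sigma_1,\sigma_2\}=\{\sigma_3,\sigma_4\}$. For $n\ge3$, take $2px+(x^2\bmod p)$ for $0\le x<n$, where $p\in[n,2n]$ is prime.

5. *(Vandermonde algorithms [3].)* An $n\times n$ Vandermonde matrix with distinct nodes, its transpose, and their inverses can be applied to a vector in $O(n\log^2n)$ operations.

6. *(Rounding errors [20].)* Suppose a matrix $M$ with sides at most $n$ is applied to $y$ by the usual product, or by the radix-2 FFT when $M$ is a DFT. For $\varepsilon\le n^{-O(1)}$, the error is at most $n^{O(1)}\varepsilon\|M\|\|y\|$.
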